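# Learning Curves of Guess & Check in Deep Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guess & Check (G&C) trains a network by drawing weights from a prior until they fit the data. In matrix factorization it is known to fail at infinite width and, for a rank-one ground truth and a normalized prior, to succeed at infinite depth. We determine its learning curve jointly in the depth $L$, the width $w$, the rank $r$ and the sample size $n$. The ground truth is a well-conditioned $d\times d$ matrix, the measurements are Gaussian, and $(2+\gamma)rd\le n=o(d^2)$ for some fixed $\gamma>0$. Under the Gaussian prior, the generalization error is governed by

$$u=\frac{L-1}{w}\sqrt{2(n-2rd)}.$$

It has constant order when $u$ is bounded and equals $e^{-(1+o(1))u}$ when $u\to\infty$. Under the normalized prior there is instead an all-or-nothing transition, whose location and subsequent error exponent we determine with exact constants. At width $d$ and with a constant number of measurements per degree of freedom, the critical depth has order $\sqrt{d/r}$ for the first prior and $\log(d/r)$ for the second.

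**Keywords:** Volume hypothesis; deep matrix factorization; random interpolators; small-ball probabilities; products of random matrices.

## 1 Introduction

An overparameterized network can fit its training data in many ways, yet the fit found in practice usually generalizes. The *volume hypothesis* (Chiang et al., 2023) explains this without reference to the optimizer: most of the weights that fit the data already generalize. It is tested by *Guess & Check* (G&C), which samples weights from a prior until the training loss is small. A standard setting for a rigorous test is deep matrix factorization. Here a matrix $W^*\in\mathbb R^{d\times d}$ of rank $r$ is learned from $n$ linear measurements by a product

$$W=W_L\cdots W_1$$

of depth $L$ and hidden width $w\ge d$.

Alexander et al. (2025) showed that two limits give opposite answers. As $w\to\infty$, G&C does no better than a draw from the prior. As $L\to\infty$, it generalizes, provided that $r=1$ and the product is normalized to unit norm. Both limits keep $d$ and $n$ fixed. They leave open how depth, width and sample size trade against one another, what happens at higher rank, and whether depth helps without normalization.

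The matrices that fit the data form an affine subspace through $W^*$. Almost all of them have full rank and generalize poorly, but a deep prior gives extra mass to matrices that are nearly of low rank. The generalization error is the scale at which these effects balance. We compute that scale.

**Contributions.** We work with Gaussian measurements, a well-conditioned ground truth and a small training tolerance. We allow every depth $L\ge2$, every width $w\ge d$, and every sample size with $(2+\gamma)rd\le n=o(d^2)$. The lower end is, to first order, the dimension of the set of rank-$r$ matrices. Put $m=n-2rd$.

For the Gaussian prior, G&C generalizes if and only if $L\sqrt n/w\to\infty$. Its error $\mathcal L$ then satisfies

$$\log\frac1{\mathcal L}\sim\frac{L-1}{w}\sqrt{2m}\qquad\text{(Theorem 5.2.2)}.$$

For the normalized prior, put $x=m/(rw)$. The output is asymptotically uncorrelated with $W^*$ until

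$$(L-1)\Big[\big(1+\tfrac1x\big)\log(1+x)-1\Big]$$

reaches $\log(d^2/n)$. Beyond this point,

$$\log\frac1{\mathcal L}\sim(L-1)\log(1+x)-\log\frac{d^2}{n}\qquad\text{(Theorem 5.2.3)}.$$

The main technical input is a pair of matching small-ball estimates for Gaussian matrix products, with no loss depending on the ambient dimension.

**Structure of the Paper.** Earlier work is reviewed at the end of this introduction. Section 2 collects facts about Gaussian products. Section 3 defines the model and bounds the cost of fitting the data. Section 4 estimates the prior volume near the ground truth. Section 5 compares this volume with the rest of the interpolating subspace and proves the learning curves. Section 6 discusses limitations.

**Related Work.** Our results connect the study of random interpolators with that of deep linear networks. We describe each, and then give the sources of our tools.

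**The Volume Hypothesis.** Chiang et al. (2023) and Peleg and Hein (2024) report experiments for and against the hypothesis. Pakman et al. (2026) observe that the outcome depends on the sample size. Buzaglo et al. (2024) prove generalization for quantized networks with a narrow teacher. Yoshida et al. (2025) bound the sample size at which an interpolator drawn from surface measure has zero error, which is a different sampling rule from conditioning a prior. The closest work is that of Alexander et al. (2025). Their theorems allow more general measurements than ours, but give no learning curve.

**Deep Linear Networks.** Hanin and Zlokapa (2023) solve Bayesian interpolation with scalar output, where there is no low-rank structure to learn. Bassetti et al. (2024) treat proportional depth and width at fixed input and output dimensions. For a fixed architecture, the volume near the ground truth is described by the real log canonical threshold (Aoyagi, 2024; Pepin Lehalleur and Rimányi, 2024). That description does not control the dependence on growing dimensions. Two steps from this literature appear below in quantitative form. One is the separation of tangent directions from a residual (Aoyagi and Watanabe, 2005; Ferry et al., 2026). The other is the comparison of the ground truth with the rest of an affine section (Ferry et al., 2026).

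**Probabilistic Tools.** The triangular description of Gaussian products is classical; see Newman (1986), Hanin and Paouris (2021) and Bassetti et al. (2024). Lemma 2.1.1 is a variant of the Grassmannian estimates of Szarek (1982). The symmetric-function inequality in Lemma 2.2.2 comes from volume sampling (Guruswami and Sinop, 2012). Bounding a posterior through prior mass and evidence follows Ghosal et al. (2000) and Castillo (2008). The term *all-or-nothing* is used as in Reeves et al. (2019).

## 2 Preliminaries on Gaussian Matrix Products

This section reduces spectral questions about a deep product to moments of independent chi variables. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order. An unmarked norm is the Euclidean or operator norm. For a positive semidefinite matrix $X$, we write

$$t_j(X)=\sum_{i>j}\lambda_i(X).$$

### 2.1 Gaussian Measures and Random Subspaces

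We use four standard facts. Let $Y$ be a centered Gaussian vector in $\mathbb R^N$ with covariance $\Sigma$.

- **(G1)** $\mathbb P(\chi_N^2\le\delta^2N)\le(\sqrt e\,\delta)^N$ for all $\delta>0$.
- **(G2)** If $\operatorname{tr}\Sigma\le s$ and $0<v\le s$, then $\mathbb P(\|Y\|^2\le v)\ge\frac12(v/2s)^{N/2}$. This follows from Markov's inequality and a dilation.
- **(G3)** If $\Sigma$ is invertible and $\mathcal S=-\mathcal S$, then $\mathbb P(Y\in b+\mathcal S)\ge e^{-b^\top\Sigma^{-1}b/2}\,\mathbb P(Y\in\mathcal S)$.
- **(G4)** Any two probability measures satisfy $\log\mathbb P(\mathcal S)\ge-(\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2)/\mathbb Q(\mathcal S)$. Multiplying $N$ independent centered Gaussians by $e^{t/2}$ costs divergence $\frac N2\phi(t)$, where $\phi(t)=e^t-1-t$. The divergence of any function of them is no larger.

The first lemma measures the cost of aligning a random subspace with a fixed one.

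**Lemma 2.1.1.** *Let $1\le j\le d/2$. Let $O=\binom{O_1}{O_2}$ be a uniformly distributed $d\times j$ matrix with orthonormal columns, where $O_1$ is square. There are absolute constants $c,C>0$ such that, for $0<\delta\le1$,*

$$(c\delta)^{j(d-j)}\le\mathbb P(\|O_2\|_F\le\delta\sqrt j)\le(C\delta)^{j(d-j)},\qquad\mathbb P\big(\sigma_j(O_1)\ge\tfrac1{10}\big)\ge e^{-Cjd}.$$

*Proof.* Let $Y=\binom{Y_1}{Y_2}$ have independent $N(0,1/d)$ entries, and take $O=Y(Y^\top Y)^{-1/2}$. Then $O$ is independent of $Y^\top Y$. Each of $Y,Y_1,Y_2$ has expected operator norm at most $2$, and so has norm at most $4$ with probability at least $1/2$.

If $\|O_2\|_F\le\delta\sqrt j$ and $\|Y\|\le4$, then $\|Y_2\|_F\le4\delta\sqrt j$. Independence and (G1) give the upper bound.

By (G3), the event $\|Y_1-5I\|\le4$ has probability at least $\frac12e^{-25jd/2}$. On this event $\sigma_j(Y)\ge\sigma_j(Y_1)\ge1$, so $\|O_2\|_F\le\|Y_2\|_F$. Applying (G2) to $Y_2$ gives the first lower bound. If also $\|Y_2\|\le4$, then $\|Y\|\le10$, which gives the second. ∎

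For any fixed $d\times j$ matrix $V$ with orthonormal columns, $\|(I-OO^\top)V\|_F$ has the same law as $\|O_2\|_F$.

### 2.2 Triangular Factors and Principal Minors

Let $W_1\in\mathbb R^{w\times d}$, $W_2,\dots,W_{L-1}\in\mathbb R^{w\times w}$ and $W_L\in\mathbb R^{d\times w}$ have independent centered Gaussian entries, with one variance per layer. We scale them so that $W=W_L\cdots W_1$ satisfies $\mathbb E\|W\|_F^2=1$. This determines the law of $W$: it is the usual fan-in initialization divided by $\sqrt d$. Put

$$D=L-1,\qquad\tau=D/w.$$

A *Bartlett matrix* with $\nu\ge d$ degrees of freedom is an upper triangular $d\times d$ matrix $T$ with independent entries and positive diagonal, where $T_{ii}^2\sim\chi^2_{\nu-i+1}/\nu$ and $T_{ij}\sim N(0,1/\nu)$ for $i<j$. It is the triangular factor in the QR decomposition of a $\nu\times d$ matrix with independent $N(0,1/\nu)$ entries.

**Lemma 2.2.1.** *There are independent Bartlett matrices $T_1,\dots,T_D$ with $w$ degrees of freedom and $T_L$ with $d$ degrees of freedom such that the following holds. With $R=T_D\cdots T_1$, put*

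$$P=R^\top R/d,\qquad S=WW^\top.$$

*Then $S=(T_LR)^\top(T_LR)/d$. Given $P$, the columns of $W$ are independent $N(0,P/d)$ vectors. The laws of $P$ and $S$ are invariant under orthogonal conjugation.*

*Proof.* Give $W_2,\dots,W_L$ variance $1/w$ and $W_1$ variance $1/d^2$. Take the QR decomposition $W_L^\top=V_1T_1$. Multiplying $V_1$ by the next transposed layer produces a Gaussian matrix independent of $W_L$, which we decompose in turn. After $D$ steps, $W^\top=(W_1^\top V_D)R$. Here $\sqrt d\,W_1^\top V_D$ has independent $N(0,1/d)$ entries and is independent of $T_1,\dots,T_D$. Its triangular factor is $T_L$. Invariance follows from the left orthogonal invariance of $W_L$. ∎

The formula $\mathbb E(\chi_a^2)^p=2^p\Gamma(a/2+p)/\Gamma(a/2)$ and the digamma bounds $\log(y-1)\le\psi(y)\le\log y$ give, for $p\ge0$,

$$\log\mathbb E T_{ii}^{2p}\le\int_0^p\log\Big(1+\frac{2t-i+1}{\nu}\Big)dt,\qquad\log\mathbb E T_{ii}^{-2p}\le-\int_0^p\log\Big(1-\frac{2t+i+1}{\nu}\Big)dt.\tag{1}$$

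The second bound requires $2p+i+1<\nu$.

Let $\Delta_j(X)$ be the leading $j\times j$ minor of $dX$. For $X=P$ or $S$, it is the product of the first $j$ squared diagonal entries of all the Bartlett factors. Hence

$$\begin{aligned}\log\mathbb E\Delta_j(P)^p&\le\tau jp\Big(p-\frac{j-1}2\Big),\\\log\mathbb E\Delta_j(S)^p&\le jD\int_0^p\log\Big(1+\frac{2t}w\Big)dt+jp\log\Big(1+\frac{2p}d\Big).\end{aligned}\tag{2}$$

Both right sides are at most $(\tau+2/d)jp^2$.

To relate minors to eigenvalues without losing powers of $d$, we use the average $M_j(X)$ of all principal $j\times j$ minors of $dX$.

**Lemma 2.2.2.** *Every positive definite $X$ satisfies, for $i,j\ge1$ with the indices at most $d$,*

$$M_j\ge(j\lambda_j/e)^j,\qquad t_j^{\,i}\ge(2e)^{-(j+i)}M_{j+i}/M_j.$$

*For $X=P$ or $S$ and any nonnegative convex $f$, we have $\mathbb Ef(M_1,\dots,M_d)\le\mathbb Ef(\Delta_1,\dots,\Delta_d)$.*

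*Proof.* Let $s_j$ be the $j$th elementary symmetric polynomial in the eigenvalues. Then $M_j=d^js_j/\binom dj$, so $j!\,s_j\le M_j\le e^jj!\,s_j$. The first inequality follows from $s_j\ge\lambda_j^j$.

A set of $l+1$ indices has at least $l+1-j$ elements greater than $j$. Therefore $(l+1-j)s_{l+1}\le t_js_l$. Multiplying over $j\le l<j+i$ gives $t_j^i\ge i!\,s_{j+i}/s_j$. The second inequality now follows from $\binom{j+i}{j}\le2^{j+i}$.

Finally, $(M_j)_j$ is the average of $(\Delta_j)_j$ over conjugations of $X$ by permutation matrices. These conjugations preserve the law of $X$, so Jensen's inequality applies. ∎

## 3 Guess & Check and the Evidence

We now define the learning problem. Its posterior is a ratio of prior volumes, and we give one tool for the numerator and one for the denominator.

### 3.1 The Model

All quantities may depend on $d$, which tends to infinity. Fix $\kappa\ge1$ and $\gamma>0$. We assume the following throughout.

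- **(A1) The ground truth is well conditioned.** The matrix $W^*$ is deterministic, has rank $r$, and satisfies $\|W^*\|_F=1$ and $\sigma_1(W^*)\le\kappa\sigma_r(W^*)$.
- **(A2) The measurements are Gaussian.** The map $\mathcal A:\mathbb R^{d\times d}\to\mathbb R^n$ has independent $N(0,1/n)$ entries, and $y=\mathcal AW^*$.
- **(A3) The problem is underdetermined.** We have $(2+\gamma)rd\le n=o(d^2)$. The width $w\ge d$ and depth $L\ge2$ are arbitrary.

By (A1), the nonzero singular values of $W^*$ lie in $[1/(\kappa\sqrt r),\kappa/\sqrt r]$. We write $\mu$ for the law of the weights in Section 2.2.

**Definition 3.1.1 (Guess & Check).** The predictor is $\widehat W=W$ for the *Gaussian prior* and $\widehat W=W/\|W\|_F$ for the *normalized prior*. Given a deterministic tolerance $\varepsilon>0$, a draw is *accepted* if $\|\mathcal A\widehat W-y\|\le\varepsilon$. The *evidence* $Z(\varepsilon)$ is the $\mu$-probability of acceptance. G&C returns a draw from $\mu_\varepsilon$, the law $\mu$ conditioned on acceptance. Its *generalization error* is $\mathcal L=\|\widehat W-W^*\|_F^2$.

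The normalized prior is that of Alexander et al. (2025). We use the parameters

$$m=n-2rd,\qquad k=\sqrt{2m},\qquad u=\tau k,\qquad x=\frac m{rw},\qquad H=\log\frac{d^2}n,$$

$$U(\theta)=D\log(1+\theta x),\qquad\bar U(\theta)=\frac1\theta\int_0^\theta U(t)\,dt,$$

and abbreviate $U=U(1)$ and $\bar U=\bar U(1)$.

Constants $c,C>0$ may change from line to line. They depend only on $\kappa$, $\gamma$ and quantities declared fixed or bounded. Inequalities are asserted for large $d$, and *with high probability* means with probability tending to one. When an estimate holds for each fixed value of an auxiliary parameter, letting that parameter converge *slowly* refers to the usual diagonal argument.

Assumption (A3) gives

$$m\asymp n,\qquad r\le\frac n{2d}=o(k),\qquad k=o(d),\qquad H\to\infty.$$

We also have

$$U/2\le\bar U\le U,\qquad d\tau\le CU,\qquad u\le Ce^{-H/2}U.\tag{3}$$

The first two bounds follow from concavity of the logarithm and $x\ge\gamma d/w$. For the last, $\log(1+x)\ge c\min\{1,x\}$ gives $u/U\le C\max\{k/w,kr/m\}\le C\sqrt n/d$.

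The next definition lets us treat both priors together.

**Definition 3.1.2.** Set $z(\theta)=\sqrt\theta\,u$ for the Gaussian prior and $z(\theta)=U(\theta)-H$ for the normalized prior. In both cases, put

$$z=z(1),\qquad\Phi(\theta)=\frac m2\int_0^\theta z(t)\,dt.$$

The *learning regime* is $u\to\infty$ for the Gaussian prior and $\liminf\bar U/H>1$ for the normalized prior.

Thus $\Phi(\theta)$ equals $\frac13\theta^{3/2}mu$ and $\frac12\theta m(\bar U(\theta)-H)$, respectively. In the learning regime $z\to\infty$, and for the normalized prior $z\asymp U\ge H$. Concavity then gives, for all $\theta$ in a fixed neighborhood of $1$,

$$|z(\theta)-z|\le C|\theta-1|z,\qquad\Phi(\theta)\ge0.\tag{4}$$

### 3.2 The Cost of Fitting the Data

Averaging over the measurements bounds posterior probabilities by negative moments of the error.

**Lemma 3.2.1.** *Let $\mathcal S$ be a set of weights that does not depend on $\mathcal A$. With high probability,*

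$$\mu_\varepsilon(\mathcal S)\le\frac{e^n\varepsilon^n}{Z(\varepsilon)}\,\mathbb E_\mu[\mathcal L^{-n/2};\mathcal S].$$

*Proof.* For fixed weights, $\|\mathcal A\widehat W-y\|^2$ has the law of $\mathcal L\chi_n^2/n$. By (G1), they are accepted with probability at most $e^{n/2}\varepsilon^n\mathcal L^{-n/2}$. Integrate over $\mathcal S$ and apply Markov's inequality. ∎

A lower bound on $Z(\varepsilon)$ must hold for typical measurements and arbitrarily small $\varepsilon$, so averaging is not enough. We use a Gaussian component spread over many directions to turn an approximate fit into an accepted one.

**Lemma 3.2.2.** *There is an absolute constant $C_0\ge32$ with the following property. Fix $C_1$. Let $W^\circ$ be a deterministic matrix, and let $\Xi$ be a centered Gaussian matrix with covariance operator $\Sigma$ on $\mathbb R^{d\times d}$. Suppose that*

$$\operatorname{tr}\Sigma=v>0,\qquad\|\Sigma\|\le\frac v{C_0n},\qquad\|W^\circ-W^*\|_F^2\le C_1v.$$

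*Then, for $\mathcal A$ outside an event of probability $e^{-cn}$, the matrix $W=W^\circ+\Xi$ is accepted with probability at least $e^{-Cn}\min\{1,\varepsilon/\sqrt v\}^n$. This holds for either definition of $\widehat W$.*

*Proof.* Put $\Gamma=\mathcal A\Sigma\mathcal A^\top$. For a unit vector $a$, Bernstein's inequality gives

$$\mathbb P\big(|n\,a^\top\Gamma a-v|>v/4\big)\le2e^{-cC_0n}$$

with an absolute $c$. Take a $1/4$-net of size at most $9^n$, and choose $C_0$ large. Together with the chi-square upper tail, this shows that outside an event of probability $e^{-cn}$,

$$\|n\Gamma-vI\|\le v/2,\qquad\|y\|\le2,\qquad\|\mathcal A(W^\circ-W^*)\|\le2\sqrt{C_1v}.$$

Fix such an $\mathcal A$, and define

$$\zeta=\mathcal A\Xi,\qquad J=\Sigma\mathcal A^\top\Gamma^{-1},\qquad W'=W-J\zeta.$$

Then $\zeta\sim N(0,\Gamma)$ is independent of $W'$. Moreover $\mathcal AJ=I$, $\mathcal AW'=\mathcal AW^\circ$, and $\|J\|^2\le\|\Sigma\|\|\Gamma^{-1}\|\le1/16$.

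Let $\Pi$ project onto the orthogonal complement of the range of $J$. The variable $Y=\|\Pi W'\|_F^2=\|\Pi W\|_F^2$ has mean at least $v-n\|\Sigma\|\ge v/2$ and variance at most $4\|\Sigma\|\mathbb EY$. Also $\mathbb E\|W'-W^\circ\|_F^2\le v$. By the Chebyshev and Markov inequalities, with probability at least $1/2$,

$$\|\Pi W'\|_F\ge\sqrt v/2,\qquad\|W'-W^*\|_F\le C\sqrt v.$$

Fix such a $W'$. Let $N(\zeta)=1$ for the Gaussian prior and $N(\zeta)=\|W'+J\zeta\|_F$ for the normalized prior. Acceptance means that $\|F(\zeta)\|\le\varepsilon N(\zeta)$, where

$$F(\zeta)=\mathcal AW^\circ+\zeta-N(\zeta)y.$$

The map $F$ is the identity plus a $\frac12$-Lipschitz map. It therefore has a zero $\zeta_0$, and

$$\|\zeta_0\|\le2\|F(0)\|\le2\|\mathcal A(W^\circ-W^*)\|+4|N(0)-1|\le C\sqrt v.$$

Within distance $\sqrt v$ of $\zeta_0$, we have $N\ge c_1$ for a constant $c_1>0$. Indeed, in the normalized case $N\ge\max\{\sqrt v/2,\,1-C\sqrt v\}$ there.

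Consequently, the ball of radius $\rho=\min\{\sqrt v,c_1\varepsilon/2\}$ about $\zeta_0$ is accepted. Its volume is at least $(c\rho/\sqrt n)^n$, and the density of $\zeta$ on it is at least $e^{-Cn}(n/v)^{n/2}$. Multiplying these bounds proves the lemma. ∎

From now on, $q=\lceil C_0n/d\rceil$. Then $r\le q=o(k)$ and $qd=O(n)$.

## 4 Local Volume Near the Ground Truth

To lie near $W^*$, a matrix must align its leading singular subspaces with those of $W^*$ and have a small residual beyond rank $r$. Alignment is a dimension count. The residual carries the dependence on depth and width. We first bound the volume from above, and then construct spectra that attain the bound.

### 4.1 Tangent Directions and the Residual

We begin with negative moments of the residual.

**Proposition 4.1.1.** *Let $j\ge1$ and $p$ satisfy $j^2=o(p)$ and $p=o(d^2)$. For $X=P$ or $S$,*

$$\log\mathbb E\,t_j(X)^{-p}\le\big(\tfrac43+o(1)\big)\tau p^{3/2}+Cp.$$

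*Proof.* Let $K=\lceil2\sqrt p\rceil$, so that $j=o(K)$ and $K=o(d)$. Multiplying the second inequality of Lemma 2.2.2 over $1\le i\le K$ gives

$$t_j^{-K(K+1)/4}\le e^{CK^2}M_j^{K/2}\prod_{i=1}^KM_{j+i}^{-1/2}.$$

Fix conjugate exponents $\beta,\beta'>1$. By Lemma 2.2.2 and (2),

$$\log\mathbb EM_j^{\beta'K/2}\le(\tau+2/d)\,j(\beta'K/2)^2=o(\tau K^3)+o(K^2).$$

A product of negative powers is convex on the positive orthant. We may therefore bound $\mathbb E\prod_iM_{j+i}^{-\beta/2}$ by $\mathbb E\prod_i\Delta_{j+i}^{-\beta/2}$. In the latter product, the squared diagonal entry $T_{ll}^2$ of each factor has exponent $-p_l$, where

$$p_l=\tfrac\beta2\min\{K,\,j+K-l+1\},\qquad l\le j+K.$$

By (1), a factor with $\nu\ge d$ degrees of freedom contributes at most

$$\frac{1+o(1)}\nu\sum_l\big(p_l^2+(l+1)p_l\big)=(1+o(1))\frac{(\beta^2+\beta)K^3}{12\nu}$$

to the logarithm of the expectation. The extra factor in $S$ thus contributes $O(K^3/d)=o(K^2)$. Hölder's inequality yields

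$$\log\mathbb E\,t_j^{-K(K+1)/4}\le\Big(\frac{1+\beta}{12}+o(1)\Big)\tau K^3+CK^2,$$

with $C$ independent of $\beta$. Let $\beta\downarrow1$ slowly. Since $p\le K(K+1)/4$ and $K\sim2\sqrt p$, Jensen's inequality finishes the proof. ∎

Next we separate off the tangent directions. Let $\sigma(\cdot)$ denote the vector of singular values.

**Lemma 4.1.2.** *For either prior and all $\delta>0$,*

$$\mu(\mathcal L\le\delta^2)\le(C\delta)^{2r(d-r)}\,\mu\big(\|\sigma(\widehat W)-\sigma(W^*)\|\le\delta\big).$$

*On the event on the right, $t_r(\widehat W\widehat W^\top)\le\delta^2$.*

*Proof.* The last claim holds because $W^*$ has rank $r$. The law of $\widehat W$ is invariant under orthogonal multiplication on either side. Its leading left and right singular subspaces of dimension $r$ are therefore uniform, and independent of each other and of $\sigma(\widehat W)$.

Suppose $\mathcal L\le\delta^2$. Mirsky's inequality gives $\|\sigma(\widehat W)-\sigma(W^*)\|\le\delta$. Let $\Pi$ project onto the leading left subspace, and let the columns of $V$ be an orthonormal basis of the range of $W^*$. Then

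$$\frac{\|(I-\Pi)V\|_F}{\kappa\sqrt r}\le\|(I-\Pi)W^*\|_F\le\delta+\|(I-\Pi)\widehat W\|_F\le2\delta.$$

The same holds on the right. Apply Lemma 2.1.1 twice, noting that its upper bound is trivial for radii greater than one. ∎

Under the normalized prior, the residual can also be made small by enlarging the leading singular values before normalization. The following estimate accounts for this.

**Lemma 4.1.3.** *Consider the normalized prior. Fix $c_0,\theta>0$, and let $c_0r\le j\le r$ and $p\sim\theta m/(2r)$. Uniformly in $\delta>0$,*

$$\log\mu\Big(\sigma_j(\widehat W)^2\ge\frac{c_0}r,\ t_r(\widehat W\widehat W^\top)\le\delta^2\Big)\le jp\big(\log\delta^2+\bar U(\theta)-H\big)+o\big(n(U+H)\big).$$

*Proof.* On this event, $\lambda_j(S)\ge c_0t_r(S)/(r\delta^2)$. For fixed conjugate exponents $\beta,\beta'>1$, its probability is therefore at most

$$(r\delta^2/c_0)^{jp}\,\big(\mathbb E\lambda_j(S)^{\beta jp}\big)^{1/\beta}\big(\mathbb E\,t_r(S)^{-\beta'jp}\big)^{1/\beta'}.$$

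Here $jp\asymp n$. By Proposition 4.1.1 and (3), the logarithm of the last factor is at most $O(nu+n)=o(n(U+H))$.

Let the columns of $O$ span the leading $j$-dimensional eigenspace of $S$. We may take $O$ uniform and independent of the spectrum. Since $S\succeq\lambda_jOO^\top$, we have $\Delta_j(S)\ge(d\lambda_j)^j\det(O_1)^2$. Lemma 2.1.1 gives

$$\mathbb E\Delta_j(S)^{\beta p}\ge e^{-Cjd}(d/100)^{\beta jp}\,\mathbb E\lambda_j(S)^{\beta jp}.$$

Combining this with (2),

$$\frac1\beta\log\mathbb E\lambda_j(S)^{\beta jp}\le jp\Big[\bar U\Big(\frac{2\beta pr}m\Big)+\log\Big(1+\frac{2\beta p}d\Big)-\log d\Big]+O(n).$$

Finally, $\log(r/d)+\log(1+2\beta p/d)=-H+O(1)$. Let $\beta\downarrow1$ slowly. By concavity, $\bar U(2\beta pr/m)=\bar U(\theta)+o(U)$. ∎

Together, these estimates control the moments in Lemma 3.2.1.

**Proposition 4.1.4.** *Fix $\theta>0$ and put $a=2rd+\theta m$.*

1. *For the Gaussian prior, $\log\mathbb E_\mu\mathcal L^{-a/2}\le(1+o(1))\Phi(\theta)+O(n)$.*
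2. *For the normalized prior, $\log\mathbb E_\mu[\mathcal L^{-a/2};\mathcal L\le1/H]\le\Phi(\theta)+o(n(U+H))$.*

*In the learning regime, for either prior and each fixed $\theta$ sufficiently near $1$,*

$$\log\mathbb E_\mu\mathcal L^{-a/2}\le\Phi(\theta)+o(nz).\tag{5}$$

*Proof.* Suppose that $\mu(\mathcal L\le\delta^2)\le B\delta^{a+1}$ for all $\delta\le\delta_0\le1$. Summing over the shells between the radii $\delta_0e^{-i}$ gives

$$\mathbb E_\mu[\mathcal L^{-a/2};\mathcal L\le\delta_0^2]\le2e^aB.$$

For (1), take $\delta_0=1$. Apply Lemma 4.1.2, Markov's inequality and Proposition 4.1.1 with $j=r$ and $2p=\theta m+2r^2+1$. The total power of $\delta$ is $a+1$, and $\frac43\tau p^{3/2}\sim\Phi(\theta)$. The region $\mathcal L>1$ contributes at most $1$.

For (2), take $\delta_0^2=1/H$. If $\|\sigma(\widehat W)-\sigma(W^*)\|\le\delta_0$, then at most $4\kappa^2r/H$ of the first $r$ singular values are below $1/(2\kappa\sqrt r)$. We can therefore combine Lemmas 4.1.2 and 4.1.3, with

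$$c_0=\frac1{4\kappa^2},\qquad j=\lceil r(1-4\kappa^2/H)\rceil,\qquad2jp=\theta m+2r^2+1.$$

This proves (2). The omitted region $\mathcal L>1/H$ contributes at most $H^{a/2}=e^{o(nH)}$. Since $\Phi(\theta)\ge0$ by (4), inequality (5) follows. ∎

### 4.2 Spectra That Attain the Bound

We now look for covariances $P$ with $r$ large eigenvalues and a small residual that is spread over many directions.

**Definition 4.2.1.** A positive definite matrix $X$ is *$(z,\xi)$-planted* if

$$\sum_{i\le r}\lambda_i(X)^{-1}\le\frac{rn}d,\qquad\operatorname{tr}X\le e^\xi,\qquad e^{-z-\xi}\le t_q(X)\le t_r(X)\le e^{-z+\xi}.$$

Two changes of measure produce such spectra. The first contracts the whole product while modifying only $k$ diagonal entries per layer.

Its cost should be compared with the following consequence of Proposition 4.1.1. If $u\to\infty$, $j=o(k)$ and $\eta>0$ is fixed, Markov's inequality with $p=(1+\eta)^2m/2$ gives

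$$\log\mu\big(t_j(P)\le e^{-(1+\eta)u}\big)\le-(1+\eta)^3\frac{mu}6+o(nu).\tag{6}$$

**Lemma 4.2.2.** *Suppose $u\to\infty$. There is $\xi=o(u)$ such that the following event has $\mu$-probability at least $\exp(-mu/6-o(nu))$: the trace of $P$ is at most $e^{-u+\xi}$, and at least $r$ eigenvalues of $P$ lie in $[e^{-u-\xi}/k,\,e^{-u+\xi}/k]$.*

*Proof.* We first make the trace small. Put $K=\lfloor k\rfloor$. Define $\mathbb Q$ by multiplying $T_{jj}^2$ by $(w-K)/(w-j+1)$, for every $j\le K$ and in each of the $D$ factors. By (G4),

$$\mathrm{KL}(\mathbb Q\|\mu)\le(1+o(1))D\sum_{j\le K}\frac{(K-j+1)^2}{4w}=(1+o(1))\frac{mu}6.$$

Fix $\eta\in(0,1/2)$, and let $\Omega$ be diagonal with entries

$$\omega_j=\exp\Big(\frac{\min\{j,K+1\}}{\eta K}\Big).$$

For one factor $T$, the matrix $\mathbb E_{\mathbb Q}[T^\top\Omega T]$ is diagonal, with $j$th entry

$$\frac1w\Big[(w-\max\{K,j-1\})\,\omega_j+\sum_{i<j}\omega_i\Big].$$

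Summing a geometric series gives $\sum_{i<j}\omega_i\le(\eta K+(j-K-1)_+)\omega_j$. Hence

$$\mathbb E_{\mathbb Q}[T^\top\Omega T]\preceq\big(1-(1-\eta)K/w\big)\Omega.$$

Since $I\preceq\Omega\preceq e^{2/\eta}I$, iteration yields $\mathbb E_{\mathbb Q}\operatorname{tr}P\le e^{2/\eta-(1-\eta)\tau K}$. Thus $\mathbb Q(\operatorname{tr}P\le e^{-(1-2\eta)u})\to1$. Apply (G4) and let $\eta\downarrow0$ slowly to obtain

$$\log\mu\big(\operatorname{tr}P\le e^{-u+o(u)}\big)\ge-mu/6-o(nu).\tag{7}$$

Next we show that the eigenvalues beyond $j_1=\lceil64k\rceil$ are negligible. For $j\ge4$, Lemma 2.2.2 and (2) give $\mathbb EM_j(P)^{j/4}\le e^{-\tau j^3/32}$. Using $M_j\ge(j\lambda_j/e)^j$, we get

$$\mu\big(\lambda_j(P)>(e/j)e^{-\tau j/16}\big)\le e^{-\tau j^3/64}.$$

For $j>j_1$ the right side is at most $e^{-64ukj}$. Outside an event of probability $e^{-mu}$, we therefore have

$$t_{j_1}(P)\le\frac{16e}{\tau j_1}e^{-\tau j_1/16}\le e^{-4u}.$$

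Finally, let $j_0=r+\lceil k/u\rceil=o(k)$. By (6), with $\eta\downarrow0$ slowly, $t_{j_0}(P)\ge e^{-u-o(u)}$ outside an event whose probability is negligible relative to the bound in (7). After removing both exceptional events from the event in (7), we have

$$\lambda_{j_0}\ge\frac{t_{j_0}-t_{j_1}}{j_1}\ge\frac{e^{-u-o(u)}}k,\qquad\lambda_{j_0-r+1}\le\frac{u\operatorname{tr}P}k\le\frac{e^{-u+o(u)}}k.$$

The eigenvalues $\lambda_{j_0-r+1},\dots,\lambda_{j_0}$ are the required ones. ∎

The second change of measure amplifies $r$ directions without enlarging the residual.

**Lemma 4.2.3.** *Let $R$ be a product of $D'\ge1$ independent Bartlett matrices with $w$ degrees of freedom, and put $\tau'=D'/w$. Let $\Lambda=\operatorname{diag}(a_1,\dots,a_d)$ be positive definite, and set $X=\Lambda^{1/2}R^\top R\Lambda^{1/2}$. For $b\ge0$, define $\mathbb Q$ by multiplying the leading $r\times r$ block of each factor by $e^{b/(2D')}$. Then $\mathrm{KL}(\mathbb Q\|\mu)\le\frac12rwD'\phi(b/D')$, and*

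$$\begin{aligned}\mathbb E_{\mathbb Q}\,t_r(X)&\le\operatorname{tr}\Lambda,\\\mathbb E_{\mathbb Q}\operatorname{tr}X&\le e^b\Big(\sum_{i\le r}a_i+r\tau'\operatorname{tr}\Lambda\Big)+\operatorname{tr}\Lambda,\\\mathbb E_{\mathbb Q}\sum_{i\le r}\lambda_i(X)^{-1}&\le e^{-b+4r\tau'}\sum_{i\le r}a_i^{-1}.\end{aligned}$$

*Proof.* The leading block of a factor is the triangular factor of a $w\times r$ Gaussian matrix, and is independent of the other entries. The divergence bound follows from (G4).

Use blocks of sizes $r$ and $d-r$. The diagonal blocks of $R$ are the products of the diagonal blocks of its factors. Hence $\mathbb E_{\mathbb Q}R_{11}^\top R_{11}=e^bI$ and $\mathbb E_{\mathbb Q}R_{22}^\top R_{22}\preceq I$. Moreover,

$$R_{12}=\sum_{l=1}^{D'}T_{D'}^{11}\cdots T_{l+1}^{11}\,T_l^{12}\,T_{l-1}^{22}\cdots T_1^{22}.$$

Given the diagonal blocks, the summands are independent and centered. It follows that $\mathbb E_{\mathbb Q}R_{12}^\top R_{12}\preceq e^br\tau'I$, which proves the trace bound.

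Zeroing the first $r$ rows of $R\Lambda^{1/2}$ changes it by a matrix of rank at most $r$. Thus $t_r(X)\le\|R_{22}\Lambda_{22}^{1/2}\|_F^2$, which proves the residual bound.

For the last bound, interlacing gives $\sum_{i\le r}\lambda_i(X)^{-1}\le\operatorname{tr}(X_{11}^{-1})$. Applying the formula for the mean of an inverse Wishart matrix once per factor,

$$\mathbb E_{\mathbb Q}(R_{11}^\top R_{11})^{-1}=e^{-b}\Big(\frac w{w-r-1}\Big)^{D'}I\preceq e^{-b+4r\tau'}I.\qquad∎$$

The Gaussian prior requires both operations. The normalized prior requires only the second.

**Proposition 4.2.4.** *In the learning regime, there are deterministic $\xi=o(z)$ and $\alpha>0$, with $\alpha=1$ for the Gaussian prior, such that*

$$\log\mu\big(\alpha P\text{ is }(z,\xi)\text{-planted}\big)\ge\Phi(1)-\frac{mz}2-o(nz).$$

*Proof.* *Gaussian prior.* Here $\Phi(1)-mz/2=-mu/6$. Reserve the last $D'=\lceil\varrho D\rceil$ factors of $R$, where $\varrho\downarrow0$ slowly. Since $D/u=w/k\to\infty$, we may assume that $D'\ge2u\ge2$.

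Apply Lemma 4.2.2 to the matrix $P'$ formed from the other $D-D'\sim D$ factors. Enlarge its error $\xi=o(u)$ so that its conclusions hold with the original $u$, and so that $\xi\ge4r\tau+\log(8u)$. Condition on a realization of these factors in that event.

Let $\Lambda$ list the eigenvalues of $P'$, with the $r$ selected ones first. The Gram matrix of the product of the reserved factors is orthogonally invariant. The spectrum of $P$ therefore has the conditional law of the spectrum of $X$ in Lemma 4.2.3. With $b=u+2\xi+\log(k/r)$, that lemma gives

$$\mathbb E_{\mathbb Q}\,t_r(X)\le e^{-u+\xi},\qquad\mathbb E_{\mathbb Q}\operatorname{tr}X\le(1+u)e^{3\xi}+1,\qquad\mathbb E_{\mathbb Q}\sum_{i\le r}\lambda_i(X)^{-1}\le r^2/8.$$

With $\mathbb Q$-probability at least $5/8$, none of these three quantities exceeds eight times its bound.

To estimate the divergence, use $\phi(t)\le t^2e^t/2$ for $t\ge0$, together with

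$$b\le3u\log(k/r),\qquad e^{b/D'}\le e\sqrt{k/r},\qquad w/D'\le k/(\varrho u).$$

These give

$$\mathrm{KL}(\mathbb Q\|\mu)\le\frac{rwb^2}{4D'}e^{b/D'}\le\frac C\varrho\,uk^2\sqrt{r/k}\,\log^2(k/r)=o(nu),$$

provided that $\varrho$ decreases slowly enough. By (G4), with $\mu$-probability at least $\exp(-mu/6-o(nu))$,

$$t_r(P)\le e^{-u+o(u)},\qquad\operatorname{tr}P\le e^{o(u)},\qquad\sum_{i\le r}\lambda_i(P)^{-1}\le r^2\le rn/d.$$

Apply (6) with $j=q$ and $\eta\downarrow0$ slowly. It shows that adding the condition $t_q(P)\ge e^{-u-o(u)}$ removes a negligible fraction of this probability.

*Normalized prior.* Apply Lemma 4.2.3 with $D'=D$, $\Lambda=I/d$ and $b=U$. The divergence is at most

$$\tfrac12rwD\big(x-\log(1+x)\big)=\frac m2(U-\bar U)=\frac{mz}2-\Phi(1).$$

By (3) and Markov's inequality, there is $\xi'=o(U)$ such that, with $\mathbb Q$-probability tending to one,

$$t_r(P)\le e^{\xi'},\qquad\operatorname{tr}P\le e^{\xi'}(e^Ur/d+1),\qquad\sum_{i\le r}\lambda_i(P)^{-1}\le rd\,e^{-U+\xi'}.$$

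The modification leaves the last $d-r$ rows of $R$ unchanged. By interlacing, the modified $t_q(P)$ is at least the unmodified $t_{q+r}(P)$. Proposition 4.1.1 with $p=n$ shows that the latter is at least $e^{-C(u+1)}=e^{-o(U)}$ with high probability.

Take $\alpha=e^{H-U+\xi'}$. Since $e^H=d^2/n$, the matrix $\alpha P$ is $(z,\xi)$-planted for some $\xi=o(U)$, with $\mathbb Q$-probability tending to one. Now apply (G4) and $z\asymp U$. ∎

## 5 The Global Posterior and the Learning Curves

We now convert the volume estimates into statements about G&C. Planted spectra give a lower bound on the evidence. This bound matches Proposition 4.1.4 at $\theta=1$, which forces the posterior to concentrate at one scale.

### 5.1 The Evidence

**Proposition 5.1.1.** *For either prior, the following hold with high probability over $\mathcal A$.*

1. *If $u=O(1)$ and $\varepsilon\le1$, then $Z(\varepsilon)\ge\varepsilon^ne^{-Cn}$.*
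2. *In the learning regime, if $\varepsilon\le e^{-z/2}$, then $Z(\varepsilon)\ge\varepsilon^n\exp(\Phi(1)-o(nz))$.*

*Proof.* In case (2), replace $(P,W)$ by $(\alpha P,\sqrt\alpha\,W)$, with $\alpha$ from Proposition 4.2.4. This does not change $\widehat W$.

In both cases, put $v=t_q(P)$ and

$$P_0=\frac v{2(v+q\lambda_q)}\min\{P,\lambda_qI\},$$

where the minimum is taken eigenvalue by eigenvalue. Then $P_0\preceq P/2$, $\operatorname{tr}P_0=v/2$ and $\|P_0\|\le v/(2q)$.

Given $P$, write $W=W^\circ+\Xi$. Here the summands are independent and have independent Gaussian columns, with covariances $(P-P_0)/d$ and $P_0/d$. Since $qd\ge C_0n$, the covariance of $\Xi$ satisfies the hypotheses of Lemma 3.2.2 with trace $v/2$.

For a constant $C_1$ and a deterministic $\bar v$, consider the event

$$\mathcal E=\{\|W^\circ-W^*\|_F^2\le C_1v,\ v\le\bar v\}.$$

For each $(P,W^\circ)\in\mathcal E$, the exceptional set of Lemma 3.2.2 has probability at most $e^{-cn}$. By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-cn}$ the map $\mathcal A$ is exceptional for at most half of $\mathcal E$. Thus, with high probability,

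$$Z(\varepsilon)\ge e^{-Cn}\min\{1,\varepsilon/\sqrt{\bar v}\}^n\,\mu(\mathcal E).\tag{8}$$

In case (1), Proposition 4.1.1 with $p=n$ gives $v\ge c$ with high probability. Both $v$ and $\|W^\circ\|_F^2$ have mean at most $1$. Hence $\mu(\mathcal E)\ge1/2$ for $\bar v=8$ and a suitable $C_1$, and (8) proves the claim.

In case (2), condition on a $(z,\xi)$-planted spectrum, so that $v\le1$. Write $P=O\operatorname{diag}(\lambda)O^\top$ with $O$ Haar distributed. The rows of $O^\top W^\circ$ are independent of each other and of $O$. They have laws $N(0,\lambda_i'I/d)$, where $\lambda_i/2\le\lambda_i'\le\lambda_i$. Let $B_i$ denote the rows of $O^\top W^*$. We impose four conditions.

- The rows $B_i$ with $i>r$ have total squared norm at most $\kappa^2v$. By Lemma 2.1.1 and (A1), this event for $O$ has probability at least $e^{-Cn}v^{rd/2}$.
- The first $r$ rows of $O^\top W^\circ$ are within total squared distance $v$ of $(B_i)_{i\le r}$. Since $\|B_i\|^2\le\kappa^2/r$, we have $d\sum_{i\le r}\|B_i\|^2/\lambda_i'\le2\kappa^2n$. By (G2) and (G3), the probability given $O$ is at least $e^{-Cn}(v/\operatorname{tr}P)^{rd/2}$.
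- Rows $r+1,\dots,q$ of $O^\top W^\circ$ have total squared norm at most $v$. By (G2), the probability is at least $e^{-Cn}(v/t_r(P))^{qd/2}$.
- The remaining rows have total squared norm at most $2v$. The probability is at least $1/2$.

Together these conditions imply $\|W^\circ-W^*\|_F\le(\kappa+2)\sqrt v$. By Definition 4.2.1 and $qd=O(n)$, their joint probability is at least $\exp(-rdz-o(nz))$.

Take $C_1=(\kappa+2)^2$ and $\bar v=e^{-z+\xi}$ in (8). Proposition 4.2.4 then gives

$$\log\frac{Z(\varepsilon)}{\varepsilon^n}\ge\frac{nz}2-rdz+\Phi(1)-\frac{mz}2-o(nz)=\Phi(1)-o(nz).\qquad∎$$

### 5.2 The Learning Curves

Probabilities in the following statements refer jointly to the measurements and the output of G&C.

**Lemma 5.2.1.** *In the learning regime, if $\varepsilon\le e^{-z/2}$, then $z^{-1}\log(1/\mathcal L)\to1$ in probability. For an arbitrary tolerance and any fixed $\eta>0$, we have $\mathcal L\ge e^{-(1+\eta)z}$ with high probability.*

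*Proof.* Fix $\eta>0$ and let

$$\mathcal S_\pm=\{\pm(\log(1/\mathcal L)-z)\ge\eta z\}.$$

For a small fixed $h>0$, (4) gives $\Phi(1\pm h)\le\Phi(1)\pm hmz/2+Ch^2mz$. By (5),

$$\begin{aligned}\mathbb E_\mu[\mathcal L^{-n/2};\mathcal S_\pm]&\le e^{\mp hm(1\pm\eta)z/2}\,\mathbb E_\mu\mathcal L^{-(n\pm hm)/2}\\&\le\exp\Big(\Phi(1)-\big(\tfrac12h\eta-Ch^2\big)mz+o(nz)\Big).\end{aligned}$$

Choose $h$ so that the coefficient $\frac12h\eta-Ch^2$ is positive. For $\varepsilon\le e^{-z/2}$, Lemma 3.2.1 and Proposition 5.1.1 give $\mu_\varepsilon(\mathcal S_\pm)\le e^{-cnz}$ with high probability.

Now let $\varepsilon>\varepsilon_0:=e^{-z/2}$. Then $Z(\varepsilon)\ge Z(\varepsilon_0)$, and $\mathcal L\le\varepsilon_0^2$ on $\mathcal S_+$. Hence

$$\mu_\varepsilon(\mathcal S_+)\le\frac{\varepsilon_0^n}{Z(\varepsilon_0)}\,\mathbb E_\mu[\mathcal L^{-n/2};\mathcal S_+],$$

and the same estimates apply. ∎

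We can now state the learning curve for the Gaussian prior.

**Theorem 5.2.2.** *Assume (A1)–(A3), use the Gaussian prior, and let $u=\frac{L-1}w\sqrt{2(n-2rd)}$.*

1. *If $u$ is bounded and $\varepsilon\le1$, then $c\le\mathcal L\le C$ with high probability.*
2. *If $u\to\infty$ and $\varepsilon\le e^{-u/2}$, then $u^{-1}\log(1/\mathcal L)\to1$ in probability. No other tolerance achieves a larger exponent.*

*In particular, for $\varepsilon\le e^{-u/2}$, the error tends to zero in probability if and only if $L\sqrt n/w\to\infty$.*

*Proof.* Part (2) is Lemma 5.2.1. For part (1), Lemma 3.2.1 and Proposition 5.1.1 give, for any given $\mathcal S$ and with high probability,

$$\mu_\varepsilon(\mathcal S)\le e^{Cn}\,\mathbb E_\mu[\mathcal L^{-n/2};\mathcal S].\tag{9}$$

For $\mathcal S=\{\mathcal L\ge B\}$, the expectation is at most $B^{-n/2}$. For $\mathcal S=\{\mathcal L\le1/B\}$, Proposition 4.1.4 with $\theta=2$ bounds it by

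$$B^{-m/2}\,\mathbb E_\mu\mathcal L^{-(n+m)/2}\le B^{-m/2}e^{Cn}.$$

A large constant $B$ proves part (1). The last claim follows by passing to subsequences, since $u\asymp L\sqrt n/w$. ∎

Normalization replaces this gradual improvement by a sharp transition.

**Theorem 5.2.3.** *Assume (A1)–(A3) and use the normalized prior. With $x=(n-2rd)/(rw)$, let*

$$H=\log\frac{d^2}n,\qquad U=(L-1)\log(1+x),\qquad\bar U=(L-1)\Big[\big(1+\tfrac1x\big)\log(1+x)-1\Big].$$

1. *If $\limsup\bar U/H<1$ and $\varepsilon\le1$, then $\langle\widehat W,W^*\rangle\to0$ and $\mathcal L\to2$ in probability.*
2. *If $\liminf\bar U/H>1$ and $\varepsilon\le e^{-(U-H)/2}$, then $\mathcal L\to0$ and $(U-H)^{-1}\log(1/\mathcal L)\to1$ in probability. No other tolerance achieves a larger exponent.*

*Proof.* Part (2) is Lemma 5.2.1. In part (1), (3) gives $U\le2H$ and $u\le CHe^{-H/2}\to0$. Proposition 5.1.1 therefore applies, and (9) holds again.

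Since $\Phi(1)\le-cnH$, Proposition 4.1.4 and (9) show that $\mathcal L>1/H$ with high probability.

Fix $\eta\in(0,1)$ and suppose that $|\langle\widehat W,W^*\rangle|\ge\eta$. Von Neumann's trace inequality gives $\sum_{i\le r}\sigma_i(\widehat W)\ge\eta\sqrt r/\kappa$. Put $c_0=\eta^2/(4\kappa^2)$ and $j=\lceil c_0r\rceil$. As $\|\widehat W\|_F=1$, the first $j-1$ singular values sum to at most $\sqrt{j-1}\le\eta\sqrt r/(2\kappa)$. Hence $\sigma_j(\widehat W)^2\ge c_0/r$.

By Lemma 4.1.3 with $\delta=\theta=1$, this event has prior probability at most $e^{-cnH}$. Now (9) gives

$$\mu_\varepsilon\big(|\langle\widehat W,W^*\rangle|\ge\eta,\ \mathcal L>1/H\big)\le e^{Cn}H^{n/2}e^{-cnH}\to0.$$

Finally, $\mathcal L=2-2\langle\widehat W,W^*\rangle$. ∎

The next example evaluates both theorems for square layers, at tolerances small enough for them to apply.

**Example 5.2.4.** Let $w=d$, $r=o(d)$ and $n=3rd$. Under the Gaussian prior, $u=(L-1)\sqrt{2r/d}$, so G&C generalizes exactly when $L/\sqrt{d/r}\to\infty$. Under the normalized prior, $x=1$ and the transition occurs at

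$$L\sim\frac{\log(d/r)}{2\log2-1}.$$

Now fix $L$ and let $n\sim rd\,(d/r)^\beta$ with $0<\beta<1$. The Gaussian prior has error of constant order for every such $\beta$. The normalized prior performs at chance for $\beta<1/L$. For $\beta>1/L$, its error is $(d/r)^{1-L\beta+o(1)}$, a power law in $n$ whose exponent is the depth.

## 6 Discussion

We have determined when prior volume alone produces generalization in deep matrix factorization, and the rate at which it does so. Under both priors, $2rd$ measurements pay for the directions tangent to the rank-$r$ matrices. The priors differ in how they use the remainder. The Gaussian prior must contract every residual direction. The $i$th direction already contracts at a rate of about $i/w$ per layer, so reaching the rate $k/w$ requires modifying only $k$ directions, at a price of $k^2/2$ measurements. This accounts for the square root in Theorem 5.2.2. The normalized prior can amplify $r$ directions instead, which is much cheaper. A test of the volume hypothesis may therefore depend as much on normalization as on the architecture.

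Several cases remain open. Our theorems concern growing dimension, Gaussian measurements and linear activations, and the Gaussian prior is scaled to match the norm of the ground truth. They do not cover $n\asymp d^2$, ill-conditioned ground truths, or the critical window $\bar U\sim H$. For tolerances above the predicted error, we prove only the lower bound on that error. The spectral estimates of Section 4 do not involve the measurements, so extending the curves to another measurement ensemble requires only suitable replacements for the two lemmas of Section 3.2.
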